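# Minimax Slope Estimation for Short Panel Data with Many Subspaces of Interactive Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider a panel regression whose interactive effects lie in an unknown union of $k$ subspaces of dimension $d$, and we ask how many subspaces a fixed number $T>2d$ of periods can support. The errors are Gaussian, and the loadings and memberships may depend on the regressors in any way. It is shown that the slope is uniformly consistently estimable from $N$ units when $k$ is below a constant multiple of $(\log N/\log\log N)^{T-2d}$, and is not when $k$ is above another constant multiple. For fixed $k$, the minimax rate is $N^{-1/\Theta(k^{1/(T-2d)})}$. Both upper bounds are attained by an estimator that uses a single eigenvalue of a debiased moment matrix and does not cluster the units. Exact rates are also obtained when the error variance is known. The rate is $N^{-1/(4k-2)}$ when $T=2d+1$ and some regressor is bounded away from zero, and it is $N^{-1/2}$ if and only if $T>2kd$.

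## 1. Introduction

Many panels follow a large number of units over a few periods. Unobserved heterogeneity in such data is often described by interactive effects, that is, by common factors with unit-specific loadings (Bai, 2009). Methods for a fixed number $T$ of periods, such as those of Ahn, Lee & Schmidt (2013) and Higgins (2021), need $T$ to exceed the number of factors. This is restrictive when different parts of the population respond to different factors.

Latent groups are one way to model such populations. Bonhomme & Manresa (2015) introduced group-specific time effects, and Ando & Bai (2016) allowed each group its own factors. Chetverikov & Manresa (2022) estimated the slope of a grouped model from the eigenvalues of a matrix of residuals. Duan, Gao, Qu & Ng (2019) placed the loadings in $k$ low-dimensional subspaces and proposed least squares subspace clustering (LSSC). In these papers, consistency for the true slope is obtained as both $N$ and $T$ grow.

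The simulations of Duan et al. (2019) suggest that their model is also useful in short panels. One design has three subspaces of dimension $d=2$ and only six periods, so the pooled effects can have full rank. This raises a question that does not appear to have been studied: how many subspaces can a panel of given length support, and what does each additional period gain? Treating the model as an ordinary one with $kd$ factors allows fewer than $T/d$ subspaces. We show that the answer is of order $(\log N/\log\log N)^{T-2d}$.

The closest results concern models without regressors. Vidal, Ma & Sastry (2005) described a union of subspaces by its vanishing polynomials. Kukush, Markovsky & Van Huffel (2004) corrected the fitting of quadrics for Gaussian noise. González-Sanz, Mordant, Samperio & Sen (2025) used a debiased moment matrix to obtain root-$N$ estimators of the polynomials that vanish on a fixed algebraic set, with known noise covariance. For scalar mixtures with $k$ atoms, Heinrich & Kahn (2018) and Wu & Yang (2020) established the minimax rate $N^{-1/(4k-2)}$ for the mixing distribution, and the scale $\log N/\log\log N$ appears in the latter paper. Doss, Wu, Yang & Zhou (2023) showed that this rate is the same in every fixed dimension. In our problem the mixing distribution may be continuous and may vary arbitrarily with the regressors. It is a nuisance, and the rate for the slope improves with the dimension.

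In this paper, we obtain the following results.

(i) A spectral estimator attains the rate $N^{-1/(4m)}$ with $m\le Tk^{1/(T-2d)}$. It needs no separation of the subspaces, no lower bound on group sizes or factor strength, and no knowledge of the error variance.

(ii) The order $k^{1/(T-2d)}$ in this exponent cannot be improved, for any regressor distribution that we consider.

(iii) These bounds are explicit in $k$, and they determine the largest admissible number of subspaces up to a constant factor.

(iv) With known variance, the exact rate is found for $T>(k+1)d$ and, under one further condition on the regressors, for the shortest panel $T=2d+1$.

Section 2 gives the model, Section 3 defines the estimators, and Section 4 states their properties together with the lower bounds. Section 5 lists what remains open. The proofs are in the Supplementary Materials at the end of the paper.

## 2. Model Description

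The model of Duan et al. (2019), stacked over time, is

$$y_i=x_i\beta+\eta_i+\varepsilon_i,\qquad \eta_i=F_{g_i}\lambda_i,\qquad i=1,\dots,N. \tag{1}$$

Here $y_i\in\mathbb R^T$, $x_i$ is a $T\times p$ matrix, and $g_i\in\{1,\dots,k\}$ is an unobserved membership. The factor matrices $F_j$ are unknown, and $\lambda_i$ lies in an unknown subspace $S_{g_i}$ of dimension at most $d$, where $d\ge1$. With $V_j=F_jS_j$, the restriction on the effects is

$$\eta_i\in V=V_1\cup\dots\cup V_k\subset\mathbb R^T,\qquad \dim V_j\le d.$$

We call any such union an *arrangement*. The subspaces may intersect or coincide, so $k$ and $d$ need only be upper bounds. Fix constants $R\ge1$ and $K>0$.

**Assumption A.** The triples $(x_i,\eta_i,\varepsilon_i)$ are independent and identically distributed, $\|\beta\|\le R$, and $\|\eta_i\|\le R$. The error $\varepsilon_i$ is $N(0,\sigma^2I_T)$ with $\sigma\le R$, and it is independent of $(x_i,\eta_i)$.

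**Assumption B.** For every unit vector $u\in\mathbb R^p$, we have $\|x_iu\|\le R$, and $x_iu$ has a density on $\mathbb R^T$ bounded by $K$.

We fix any distribution of $x_i$ that satisfies Assumption B. Let $\mathcal P_k$ be the class of models (1) with this regressor distribution that satisfy Assumption A, and let $\mathcal P_k^1$ be the subclass with $\sigma=1$. Nothing further is assumed about the distribution of $\eta_i$ given $x_i$.

Throughout,

$$s=T-2d\ge1.$$

The letter $C$ denotes constants depending only on $(p,T,d,R,K)$, and $Z\sim N(0,I_T)$ is independent of everything else. We drop the index $i$ for a generic unit.

**Remark 1:** The condition $T>2d$ is needed already for one subspace. Otherwise $\mathbb R^T$ is the sum of two complementary coordinate subspaces of dimension at most $d$, and we can write $xu=v_{[1]}+v_{[2]}$ accordingly. Then $(\beta,\eta)=(hu,-hv_{[1]})$ and $(\beta,\eta)=(0,hv_{[2]})$ generate the same data.

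## 3. Parameter Estimation

### 3.1 Estimation Procedure

Let $m$ be the smallest positive integer such that

$$\binom{m+T-d-1}{m}>n_0:=k\binom{m+d-1}{m}. \tag{2}$$

This inequality is equivalent to $\prod_{j=d}^{T-d-1}(1+m/j)>k$. The product has $s$ factors, so

$$k<(1+m)^s\qquad\text{and}\qquad m\le Tk^{1/s}. \tag{3}$$

Let $\nu(z)=\big(\sqrt{m!/a!}\;z^a\big)_{|a|=m}$ be the Veronese map of degree $m$, indexed by multi-indices $a$. It satisfies $\|\nu(z)\|=\|z\|^m$ for $z\in\mathbb C^T$. Every real form of degree $m$ can be written as $P_c=c^\top\nu$.

For a polynomial $q$ and a complex number $t$, we have $Eq(z+tZ)=e^{t^2\Delta/2}q(z)$, where $\Delta$ is the Laplacian. Hence, with $\mathrm i=\sqrt{-1}$,

$$Eq(z+\varepsilon+\mathrm i\omega Z)=Eq\big(z+\sqrt{\sigma^2-\omega^2}\,Z\big),\qquad 0\le\omega\le\sigma. \tag{4}$$

This is the usual Hermite correction for Gaussian noise. Write $\operatorname{eig}_j$ for the $j$th largest eigenvalue, and fix $\alpha\in(0,1)$. The estimator is obtained as follows.

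**Step 1.** For $\|b\|\le R$ and $0\le\omega\le R$, form the real symmetric matrix

$$\hat G(b,\omega)=\frac1N\sum_{i=1}^N E_Z\big[(\nu\nu^\top)(y_i-x_ib+\mathrm i\omega Z)\big].$$

**Step 2.** Retain the pairs $(b,\omega)$ for which

$$\operatorname{eig}_{n_0+1}\hat G(b,\omega)\le \delta_N/\alpha,\qquad \delta_N=2^{p+1}(49\,pTR^4m)^mN^{-1/2}.$$

**Step 3.** Let $(\hat\beta,\hat\sigma)$ be a retained pair with the smallest $\omega$, breaking ties lexicographically. If no pair is retained, put $\hat\beta=0$.

When $\sigma$ is known, no threshold is needed, and we let $\hat\beta_\sigma$ minimize $\operatorname{eig}_{n_0+1}\hat G(b,\sigma)$ over $\|b\|\le R$.

Step 1 uses a debiased moment matrix of the kind studied by González-Sanz et al. (2025), and Step 3 follows the treatment of an unknown variance by Lindsay (1989). The new ingredient is the rank comparison (2). At the true slope, the noiseless residuals lie on $k$ subspaces, so the population matrix has rank at most $n_0\asymp km^{d-1}$. At any other slope, the residuals of a single group spread out in all $T-d$ directions transverse to its subspace. That group alone produces rank of order at least $m^{T-d-1}$, which exceeds $n_0$ once $m^{T-2d}$ is a large enough multiple of $k$.

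The search is over $p+1$ real parameters and involves no partition of the units. For $(T,k,d)=(6,3,2)$, we have $m=2$, and the criterion is the tenth eigenvalue of a $21\times21$ matrix.

### 3.2 Estimation by Vanishing Polynomials

A second estimator, for $\sigma=1$, is used to obtain exact exponents. For an arrangement $W$, let $\mathcal I(W)$ be the set of polynomials $q(x,z)$ that have degree at most $2k^2$, have coefficient vector of norm at most one, and vanish whenever $z\in W$. Define

$$J(b,W)=\sup_{q\in\mathcal I(W)}\Big|\frac1N\sum_{i=1}^NE_Z\,q(x_i,\;y_i-x_ib+\mathrm iZ)\Big|.$$

By (4), each summand has mean zero at $(\beta,V)$, whatever the distribution of the effects. These are functional differencing restrictions in the sense of Bonhomme (2012).

Let $(\tilde\beta,\tilde V)$ minimize $J$ to within $N^{-1/2}$ over $\|b\|\le R$ and all arrangements. A measurable choice exists because $J$ is semialgebraic in $b$, the projections onto the subspaces, and finitely many sample moments.

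## 4. Asymptotic Properties

### 4.1 Consistency and the number of subspaces

The first two theorems hold for all $k$ and $N$.

**Theorem 1.** *Suppose that Assumptions A and B hold. Under every model in $\mathcal P_k$, with probability at least $1-\alpha$,*

$$\|\hat\beta-\beta\|\le Ck\sqrt m\,(\alpha^2N)^{-1/(4m)}.$$

*Moreover, $E\|\hat\beta_\sigma-\beta\|\le Ck\sqrt m\,N^{-1/(4m)}$.*

**Theorem 2.** *Suppose that Assumptions A and B hold, and let $M=\max\{1,\lfloor k^{1/s}/39\rfloor\}$. For every estimator $\check\beta$, there is a model in $\mathcal P_k^1$ under which, with probability at least $1/6$,*

$$\|\check\beta-\beta\|\ge\frac{\min\{1,\sqrt M\,N^{-1/(2M)}\}}{20R\sqrt s}.$$

Both $m$ and $M$ are of order $k^{1/(T-2d)}$, with constants depending only on $T$ and $d$. Letting $k$ grow with $N$ gives the answer to our question.

**Theorem 3.** *Suppose that Assumptions A and B hold. Let $k=k_N$ and $L_N=(\log N/\log\log N)^{T-2d}$. There are constants $0<c_*<C_*$, depending only on $T$ and $d$, such that the following statements hold for all large $N$:*

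*(i) If $k_N\le c_*L_N$, then the estimator with $\alpha=N^{-1/4}$ satisfies*

$$\sup_{\mathcal P_{k_N}}\Pr\big(\|\hat\beta-\beta\|>C/\log N\big)\le N^{-1/4}.$$

*(ii) If $k_N\ge C_*L_N$, then every estimator satisfies*

$$\sup_{\mathcal P^1_{k_N}}\Pr\big(\|\check\beta-\beta\|\ge1/(20R\sqrt s)\big)\ge1/6.$$

Thus each additional period multiplies the admissible number of subspaces by a factor of order $\log N/\log\log N$, and each additional subspace dimension costs two periods. The threshold has the same order whether or not $\sigma$ is known. Theorems 1–3 are proved in Supplementary Materials S2.

### 4.2 Exact rates

We now fix $k$ and consider the minimax risk

$$\mathcal R_N=\inf_{\check\beta}\sup_{\mathcal P_k^1}E\|\check\beta-\beta\|.$$

Constants in this subsection may depend on $k$ and on the regressor distribution. One of the lower bounds uses the following condition. It holds, for example, if one regressor is bounded away from zero in one period.

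**Assumption C.** There are unit vectors $u\in\mathbb R^p$ and $w\in\mathbb R^T$, and a constant $c_0>0$, such that $|w^\top x_iu|\ge c_0$ almost surely.

**Theorem 4.** *Suppose that Assumptions A and B hold. As $N\to\infty$:*

*(i) If $T=2d+1$, then $\mathcal R_N\lesssim N^{-1/(4k-2)}$. Under Assumption C, $\mathcal R_N\asymp N^{-1/(4k-2)}$.*

*(ii) If $T\le2kd$, then $\mathcal R_N\gtrsim N^{-1/4}$. If in addition $T>(k+1)d$, then $\mathcal R_N\asymp N^{-1/4}$.*

*(iii) If $T>2kd$, then $\mathcal R_N\asymp N^{-1/2}$.*

*The upper bounds are attained by $\tilde\beta$ in (i) and (iii), and by $\hat\beta_\sigma$ in (ii).*

For example, with three one-factor groups and Assumption C, the rate is $N^{-1/10}$ at $T=3$, $N^{-1/4}$ at $T=5$ or $6$, and $N^{-1/2}$ from $T=7$ onwards. Theorem 4 is proved in Supplementary Materials S3.

**Remark 2:** The slow rate in (i) does not rely on weak factors or small groups. In the models used to prove it, every group has probability bounded away from zero and loadings with a uniformly nonsingular second moment matrix. The difficulty is that the subspaces are close to one another and the memberships depend on the regressors. The lower bounds apply to every estimator, including LSSC. They are worst-case statements and are compatible with good performance at well-separated arrangements.

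## 5. Concluding Remarks

In this paper, we have shown that the difficulty of estimating the slope under subspace interactive effects is governed by $k^{1/(T-2d)}$. A panel of fixed length can support a number of subspaces that grows with $N$, far beyond the point where the pooled effects have full rank. However, uniform root-$N$ estimation needs as many periods as it does with one subspace of dimension $kd$.

For $2d+1<T\le(k+1)d$, we have determined the exponent only up to a factor depending on $T$ and $d$. We do not know the exact exponent in Theorem 4(i) when the variance is unknown or Assumption C fails. The upper bounds do not cover lagged outcomes or an unknown error distribution. Finally, the threshold in Step 2 is conservative, and we have not studied the estimators numerically.

## Supplementary Materials

### S1. Auxiliary lemmas

Write $G(b,\omega)=E\hat G(b,\omega)$. We use the bound

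$$E\|Z\|^{2j}=\prod_{l=0}^{j-1}(T+2l)\le T^jj!. \tag{5}$$

**Lemma 1.** *Let $Q$ be a real polynomial on $\mathbb R^T$ of any degree $m\ge1$, whose leading form is $P_c$ with $\|c\|=1$. For every unit vector $u$ and every $t>0$,*

$$\Pr\big(|Q(xu)|\le t^m\big)\le C_1t,\qquad C_1=4\sqrt T\,K(2R)^{T-1}.$$

*Proof.* In the Hermite expansion of $P_c(Z)$, the component of degree $m$ has second moment $m!\|c\|^2$. By homogeneity and (5),

$$m!\le EP_c(Z)^2\le T^mm!\max_{\|e\|=1}P_c(e)^2.$$

Hence some unit vector $e$ has $|P_c(e)|\ge T^{-m/2}$. On every line parallel to $e$, $Q$ is a univariate polynomial with leading coefficient $P_c(e)$.

Pólya's (1928) inequality states that, for a monic polynomial $f$ of degree $m$ and $a>0$, the set $\{y\in\mathbb R:|f(y)|\le2a^m\}$ has length at most $4a$. Thus $\{|Q|\le t^m\}$ meets each such line in a set of length at most $4\sqrt T\,t$. Fubini's theorem and Assumption B give the result. ∎

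**Lemma 2.** *We have $\operatorname{eig}_{n_0+1}G(\beta,\sigma)=0$. For all $b$ and all $0\le\omega\le\sigma$,*

$$\operatorname{eig}_{n_0+1}G(b,\omega)\ge\frac1{2k}\Big(\frac{\|b-\beta\|}{2C_1k}\Big)^{2m}.$$

*Proof.* Put $\tau=\sqrt{\sigma^2-\omega^2}$. By (4),

$$G(b,\omega)=E(\nu\nu^\top)\big(\eta+x(\beta-b)+\tau Z\big),$$

which is positive semidefinite. The span of $\nu(V_j)$ has the same dimension as the space of forms of degree $m$ on $V_j$, which is at most $\binom{m+d-1}{m}$. Therefore $G(\beta,\sigma)$ has rank at most $n_0$.

Now let $\beta-b=hu$ with $h>0$ and $\|u\|=1$. Choose $j$ with $\Pr(\eta\in V_j)\ge1/k$. Let $\mathcal L$ be the space of vectors $c$ for which $P_c$ is invariant under translation by $V_j$. These $P_c$ are the forms on $\mathbb R^T/V_j$, so $\dim\mathcal L\ge n_0+1$ by (2). For a unit vector $c\in\mathcal L$,

$$c^\top G(b,\omega)c\ge h^{2m}E\big[1\{\eta\in V_j\}\,P_c(xu+\tau Z/h)^2\big].$$

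Condition on $Z$, and apply Lemma 1 to $Q(y)=P_c(y+\tau Z/h)$ with $t=1/(2C_1k)$. The event $|Q(xu)|\le t^m$ has probability at most $1/(2k)$. Hence, with probability at least $1/(2k)$, both $\eta\in V_j$ and $|Q(xu)|>t^m$. It follows that $c^\top G(b,\omega)c\ge(ht)^{2m}/(2k)$. The Courant–Fischer theorem completes the proof. ∎

**Lemma 3.** *Let $\Xi=\sup\|\hat G(b,\omega)-G(b,\omega)\|_F$, where the supremum is over $\|b\|\le R$ and $0\le\omega\le R$. Then $E\Xi\le\delta_N$.*

*Proof.* The difference $\hat G-G$ is a polynomial in $(b,\omega)$, so it extends to $\mathbb C^{p+1}$. Consider the torus on which every coordinate has modulus $2R$. By Cauchy's formula, $\Xi$ is at most $2^{p+1}$ times the average of $\|\hat G-G\|_F$ over this torus.

At a point of the torus, put $U=y-xb+\mathrm i\omega Z$. Since $\|(\nu\nu^\top)(U)\|_F=\|U\|^{2m}$, independence and Jensen's inequality give

$$E\|\hat G-G\|_F^2\le N^{-1}E\|U\|^{4m}.$$

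Also $\|U\|\le4\sqrt p\,R^2+\|\varepsilon\|+2R\|Z\|$. By (5) and $T\ge3$,

$$(E\|U\|^{4m})^{1/(4m)}\le4\sqrt p\,R^2+3R\sqrt{2mT}\le7R^2\sqrt{pTm}.$$

Combining these bounds proves the lemma. ∎

The next lemma is the standard moment-matching argument; see Wu & Yang (2020).

**Lemma 4.** *Let $M\ge1$ be an integer, and consider two models in $\mathcal P_k^1$ whose slopes are at distance $h$. Suppose that, for almost every $x$, the two conditional distributions of $x\beta+\eta$ have the same moments of total degree less than $M$, and that both are supported in one set of diameter at most*

$$D\le\tfrac14\min\{1,\sqrt M\,N^{-1/(2M)}\}.$$

*Then every estimator has error at least $h/2$, with probability at least $1/6$, under one of the two models.*

*Proof.* Fix $x$, and let $U$ and $U^*$ have the two conditional distributions. Translate both by the same vector so that $EU=0$. Then $\|U\|,\|U^*\|\le D$.

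Let $f$, $f^*$ and $\phi$ be the densities of $U+Z$, $U^*+Z$ and $Z$. Jensen's inequality gives $f\ge e^{-D^2/2}\phi$. Expanding the identity $\int\phi(y-a)\phi(y-b)/\phi(y)\,dy=e^{a^\top b}$ gives

$$\int\frac{(f-f^*)^2}{\phi}=\sum_{j\ge M}\frac{\|EU^{\otimes j}-E(U^*)^{\otimes j}\|^2}{j!}\le\frac{4e^{D^2}D^{2M}}{M!}.$$

Thus $\chi^2(f^*\|f)\le5(eD^2/M)^M\le1/N$.

The two models have the same regressor distribution, so the $\chi^2$ divergence between the two samples is at most $(1+1/N)^N-1\le e-1$. Their total variation distance is at most $\frac12\sqrt{e-1}<2/3$. The two events on which the estimator is within less than $h/2$ of the respective slopes are disjoint, so the two error probabilities sum to at least $1/3$. ∎

### S2. Proofs of Theorems 1–3

**Proof of Theorem 1.** By Lemma 3 and Markov's inequality, $\Xi\le\delta_N/\alpha$ with probability at least $1-\alpha$. On this event, Lemma 2 and Weyl's inequality show that $(\beta,\sigma)$ is retained. Hence $\hat\sigma\le\sigma$ and

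$$\operatorname{eig}_{n_0+1}G(\hat\beta,\hat\sigma)\le2\delta_N/\alpha.$$

Lemma 2 now gives

$$\|\hat\beta-\beta\|\le2C_1k\,(4k\delta_N/\alpha)^{1/(2m)}.$$

By (3), $k^{1/(2m)}\le2^{s/2}$, and the first claim follows.

For known $\sigma$, minimality gives $\operatorname{eig}_{n_0+1}G(\hat\beta_\sigma,\sigma)\le2\Xi$. Hence $\|\hat\beta_\sigma-\beta\|\le2C_1k(4k\Xi)^{1/(2m)}$, and Jensen's inequality gives the second claim. ∎

**A construction for the lower bounds.** Fix a unit vector $u$, and split

$$v=xu=(v^{\mathrm a},v^{\mathrm b},v^{\mathrm c})\in\mathbb R^d\times\mathbb R^d\times\mathbb R^s.$$

Let $\rho=1/(5\sqrt s)$, $0<h\le\rho/2$ and $\theta=h/\rho$. For $\gamma\in\mathbb R^s$, define the $d$-dimensional subspaces

$$V_\gamma=\{(\lambda,\,0,\,\theta\lambda_1\gamma):\lambda\in\mathbb R^d\},\qquad V^*_\gamma=\{(\lambda,\,\theta\lambda,\,\theta\lambda_1\gamma):\lambda\in\mathbb R^d\}.$$

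Given finite sets $\Gamma,\Gamma^*\subset\mathbb R$, we compare two models.

- The first has slope $hu$, subspaces $V_\gamma$ for $\gamma\in\Gamma^s$, and loading $\lambda=\rho v^{\mathrm b}-hv^{\mathrm a}$.
- The second has slope $0$, subspaces $V_\gamma^*$ for $\gamma\in(\Gamma^*)^s$, and loading $\lambda=\rho v^{\mathrm b}$.

For a unit with membership $\gamma$, the vector $x\beta+\eta$ equals

$$\big(\rho v^{\mathrm b},\;hv^{\mathrm b},\;hv_1^{\mathrm b}(\xi\gamma+\zeta)\big)\qquad\text{and}\qquad\big(\rho v^{\mathrm b},\;hv^{\mathrm b},\;hv_1^{\mathrm b}\gamma\big), \tag{6}$$

respectively, where

$$\xi=1-\theta v_1^{\mathrm a}/v_1^{\mathrm b},\qquad \zeta=v^{\mathrm c}/v_1^{\mathrm b}.$$

The first $2d$ coordinates in (6) agree. We use the memberships to hide the difference in the remaining $s$ coordinates.

For points $t_1<\dots<t_{2n}$, the divided-difference weights $\prod_{l\ne j}(t_j-t_l)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $2n-2$. After normalization, their absolute values give one probability distribution on the odd-indexed points and one on the even-indexed points, with equal moments up to degree $2n-2$.

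Suppose that the following holds at a given $x$:

> $(\ast)$ For each $l\le s$, some $n$ points of $\xi\Gamma+\zeta_l$ and some $n$ points of $\Gamma^*$ strictly alternate within an interval of length $L$.

Given $x$, draw the coordinates of $\gamma$ independently with the corresponding weights. The two conditional distributions in (6) then have equal moments up to total degree $2n-2$. The union of their supports has diameter at most $\sqrt s\,LRh$. Taking the lexicographically first admissible points makes the construction measurable in $x$.

**Proof of Theorem 2.** Put

$$h=\frac{\min\{1,\sqrt M\,N^{-1/(2M)}\}}{10R\sqrt s},$$

so that $h\le\rho/2$. If $M=1$, apply Lemma 4 to the slopes $hu$ and $0$ with $\eta=0$.

Otherwise $(39M)^s\le k$. Take $n=M$ and

$$\Gamma=\{j/(2n):j=-4n,\dots,8n\},\qquad \Gamma^*=\{j/n:j=0,\dots,n-1\}.$$

Suppose first that $v_1^{\mathrm b}$ has the largest absolute value among the $s+2$ coordinates $v_1^{\mathrm a},v_1^{\mathrm b},v_1^{\mathrm c},\dots,v_s^{\mathrm c}$. It is nonzero almost surely, and we have $\xi\in[1/2,3/2]$ and $|\zeta_l|\le1$. The progression $\xi\Gamma+\zeta_l$ starts at or below $0$, ends at or above $1$, and has step at most $3/(4n)$. It therefore meets every interval $(j/n,(j+1)/n)$ with $0\le j<n$. Thus $(\ast)$ holds with $L=1$.

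To cover all $x$, include $s+2$ copies of the subspaces in each model, obtained by exchanging the coordinate of $v_1^{\mathrm b}$ with each of the listed coordinates. Given $x$, use the copy in which the largest of these coordinates in absolute value plays the role of $v_1^{\mathrm b}$. Each model has at most

$$(s+2)(13n)^s\le(39M)^s\le k$$

subspaces, and these do not depend on $x$. In both models,

$$\|\eta\|\le\tfrac32\rho R(1+2\sqrt s)\le R,$$

so both belong to $\mathcal P_k^1$. Since $2n-2\ge M-1$, Lemma 4 applies with $D=\sqrt s\,Rh$. ∎

**Proof of Theorem 3.** Write $\ell_N=\log N/\log\log N$.

For (i), take $c_*=\{8T(s+2)\}^{-s}$. By (3), $m\le\ell_N/\{8(s+2)\}$. Hence

$$(\alpha^2N)^{-1/(4m)}=N^{-1/(8m)}\le(\log N)^{-(s+2)}.$$

For large $N$, we also have $k\sqrt m\le(\log N)^{s+1}$. Theorem 1 gives the claim.

For (ii), take $C_*=117^s$. Then $M\ge\lfloor3\ell_N\rfloor\ge2\ell_N$, so

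$$\sqrt M\,N^{-1/(2M)}\ge\sqrt{2\ell_N}\,(\log N)^{-1/4}\to\infty.$$

Theorem 2 gives the claim. ∎

### S3. Proof of Theorem 4

We need a polynomial of low degree that is zero on one arrangement and a nonzero constant on a translate of another. Degree bounds for subspace arrangements are known from Derksen & Sidman (2002), but here the coefficients must also be controlled uniformly. We obtain an explicit formula from the standard conversion of a decision tree into a polynomial (Nisan & Szegedy, 1994).

**Lemma 5.** *There is a polynomial $\Phi$ in the entries of a real $n\times n$ array $(t_{jl})$, of total degree at most $2n-1$ and of degree at most one in each entry, such that $\Phi=0$ if some row consists of zeros and $\Phi=1$ if some column consists of ones.*

*Proof.* For $1\le j,l\le n$, put $\Phi_{n+1,l}=1$, $\Phi_{j,n+1}=0$ and

$$\Phi_{j,l}=t_{jl}\Phi_{j+1,l}+(1-t_{jl})\Phi_{j,l+1}.$$

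Let $\Phi=\Phi_{1,1}$. By backward induction, $\deg\Phi_{j,l}\le2n+1-j-l$. Neither $\Phi_{j+1,l}$ nor $\Phi_{j,l+1}$ involves $t_{jl}$, so each entry has degree at most one.

If row $j_0$ is zero, then $\Phi_{j_0,l}=\Phi_{j_0,n+1}=0$ for all $l$, and the recursion gives $\Phi_{j,l}=0$ for all $j\le j_0$. If column $l_0$ consists of ones, then $\Phi_{j,l_0}=\Phi_{n+1,l_0}=1$ for all $j$, and the recursion gives $\Phi_{j,l}=1$ for all $l\le l_0$. ∎

**Upper bounds.** If $T>(k+1)d$, then $m=1$, and Theorem 1 gives the upper bound in (ii).

For (i) and (iii), let $\Xi'$ be the largest absolute deviation of the sample average in $J$ from its expectation. The supremum is over $\|b\|\le R$ and all polynomials of degree at most $2k^2$ with coefficient norm at most one. It is bounded by a constant times the sum of the absolute deviations of finitely many sample moments of $(x,y)$. Hence $E\Xi'\lesssim N^{-1/2}$ uniformly over $\mathcal P_k^1$.

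By (4), $J(\beta,V)\le\Xi'$. Suppose that $\tilde\beta\ne\beta$, and write $\beta-\tilde\beta=hu$ with $\|u\|=1$ and $0<h\le2R$. Then

$$|Eq(x,\eta+hxu)|\le2\Xi'+N^{-1/2}\qquad\text{for all }q\in\mathcal I(\tilde V), \tag{7}$$

where the expectation is over a new unit and the sample is held fixed.

In case (i), let $n=k$, $U_j=\tilde V_j$ and $U_l^*=V_l$. In case (iii), let $n=1$, $U_1=\operatorname{span}\tilde V$ and $U_1^*=\operatorname{span}V$. In both cases $\dim(U_j+U_l^*)<T$, so some linear form $\ell_{jl}$ of norm one vanishes on $U_j+U_l^*$. Define

$$q(x,z)=h^{2n-1}\Big(\prod_{j,l}\ell_{jl}(xu)^2\Big)\,\Phi\bigg(\Big(\frac{\ell_{jl}(z)}{h\,\ell_{jl}(xu)}\Big)_{j,l}\bigg).$$

By Lemma 5, all denominators cancel and only nonnegative powers of $h$ remain. Thus $q$ is a polynomial of degree at most $2n^2$, and its coefficient norm is at most a constant $C_k$ that does not depend on the arrangements or on $(h,u)$.

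If $z\in U_j$, then row $j$ of the array is zero. If $z\in U_l^*+hxu$, then column $l$ consists of ones. Consequently $q/C_k\in\mathcal I(\tilde V)$ and

$$q(x,\eta+hxu)=h^{2n-1}\prod_{j,l}\ell_{jl}(xu)^2\qquad\text{for all }\eta\in V.$$

These identities extend by continuity to those $x$ at which a denominator vanishes.

By Lemma 1 in degree one and a union bound, with probability at least $1/2$ all $|\ell_{jl}(xu)|$ exceed $1/(2C_1n^2)$. The expectation of the product is therefore bounded below by a positive constant. By (7),

$$h^{2n-1}\lesssim\Xi'+N^{-1/2}.$$

Jensen's inequality gives $E\|\tilde\beta-\beta\|\lesssim N^{-1/(4n-2)}$, which is the upper bound in both cases.

**Lower bound in (iii).** Apply Lemma 4 with $M=1$, $\eta=0$, and slopes $hu$ and $0$, where $h$ is a small multiple of $N^{-1/2}$.

**Lower bound in (ii).** Since $T\le2kd$, the coordinates can be divided into $2k$ sets, possibly empty, of size at most $d$. Write $xu=\sum_{j=1}^{2k}v_{[j]}$ accordingly.

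In the first model, take slope $hu$ and $\eta=-khv_{[j]}$, with $j$ uniform on $\{1,\dots,k\}$. In the second, take slope $0$ and $\eta=khv_{[j]}$, with $j$ uniform on $\{k+1,\dots,2k\}$. In each case $j$ is independent of $x$. In both models,

$$E(x\beta+\eta\mid x)=h\sum_{j>k}v_{[j]},$$

and $\|x\beta+\eta\|\le(k+1)Rh$. Lemma 4 applies with $M=2$ and $h$ a small multiple of $N^{-1/4}$.

**Lower bound in (i).** The errors are spherical, so we may rotate $\mathbb R^T$ to make $v_1^{\mathrm b}=w^\top xu$, with $u$ and $w$ from Assumption C. Use the construction in S2 with $s=1$, $n=k$, $a=4R/c_0$ and

$$\Gamma=\{a,3a,\dots,(2k-1)a\},\qquad\Gamma^*=\{2a,4a,\dots,2ka\}.$$

We have $|\zeta|\le a/4$ and $|\xi-1|\le\theta R/c_0$. For small $h$, it follows that $|\xi\gamma+\zeta-\gamma|\le a/2$ for all $\gamma\in\Gamma$, and also that $\|\eta\|\le R$. Hence $(\ast)$ holds almost surely with $L=2ka$, and each model has exactly $k$ subspaces. Lemma 4 applies with $M=2k-1$ and $h$ a small multiple of $N^{-1/(4k-2)}$. ∎

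Finally, we verify Remark 2. In the last construction, consecutive alternating points are between $a/2$ and $3a/2$ apart. All conditional membership probabilities are therefore bounded below by a constant depending only on $k$. The loading is $\rho v^{\mathrm b}+O(h)$, and $E[v^{\mathrm b}(v^{\mathrm b})^\top]$ is positive definite by Assumption B. Hence the second moment matrix of the loadings within each group stays uniformly positive definite as $h\to0$.
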